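# Holes in the BCH Bound and Pascal's Triangle

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that all but $E$ of $\mu-1$ consecutive integers are zeros of a cyclic code of characteristic $p$. The BCH bound gives $d\ge\mu/(E+1)$. We ask for the best bound that holds wherever the $E$ holes lie. We take $E$ fixed and $\mu\to\infty$, and assume that every divisor of the length up to $\mu$ is $o(\mu)$, as for a prime length exceeding $\mu$.

Let $r$ be the least integer such that the first $r$ rows of Pascal's triangle modulo $p$ have more than $E$ nonzero entries. For $p=2$ we prove $d\ge(1-o(1))\mu/r$ and show that $r$ cannot be lowered. The loss therefore has order $E^{0.63\ldots}$ instead of $E$. For odd $p$ the same statements hold if $r$ has one nonzero $p$-ary digit, and up to a factor of two otherwise.

## I. Introduction

Most estimates for the minimum distance $d$ of a cyclic code are read off its defining set. The BCH bound [1], [2] needs an unbroken run of zeros. The bounds of Hartmann and Tzeng (HT) [3], Roos [4], van Lint and Wilson [5], Betti and Sala [6] and Piva and Sala [7] can pass over holes in a run if these are suitably arranged.

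Zeh and Bezzateev [8], [9] fill the holes with the zeros of a second cyclic code, the *non-zero-locator code*. If this code has distance $d_\ell$, a filled run of length $\mu-1$ gives $d\ge\mu/d_\ell$. Extensions by cyclic product codes appear in [10]. The method works well for periodic holes, where $d_\ell$ can be small.

We ask what it costs to fill $E$ holes *in arbitrary positions*. The longest unbroken part of the run gives
$$d\ge \mu/(E+1), \tag{1}$$
and we know of no earlier improvement of (1) by an unbounded factor that holds for all positions. We show that, for fixed $E$, long runs and lengths without a divisor close to $\mu$, the true cost has order $E^{1/\gamma}$, where $\gamma=\log_p\binom{p+1}2$. In characteristic two we determine it exactly.

We add a second variable to the generating function of a codeword and use bivariate polynomials as locators. The comparison of a vanishing order with the degree of a denominator is that of [8]. Several other ingredients have precedents. Dirichlet approximation is applied to sparse polynomials in [11], and such polynomials are lifted to several variables in [12]. Splitting by residues modulo $p$ is standard for recurrences in characteristic $p$, see [13]. Rows of Pascal's triangle occur as least weights of polynomials with a multiple root in [14].

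Section II fixes notation and recalls the bound of [8]. Section III introduces the locators and proves our bound, Theorem 3. Section IV gives codes that attain it and compares it with earlier bounds. Section V lists what remains open.

## II. Preliminaries

Let $q$ be a power of the prime $p$, and let $K$ be the algebraic closure of $\mathbb F_q$. Throughout, $\mathcal C$ is a nonzero $q$-ary cyclic code of length $n$, with $p\nmid n$, and minimum distance $d$. Fix $\alpha\in K$ of order $n$. The defining set $D_{\mathcal C}$ consists of the integers $j$ with $c(\alpha^j)=0$ for all $c(x)\in\mathcal C$.

**Definition 1 (Window).** A *$\mu$-window* is a set $\{e+1,\dots,e+\mu-1\}$ of integers. Its elements outside $D_{\mathcal C}$ are its *holes*. We write $n_\mu$ for the largest divisor of $n$ that is at most $\mu$.

**Theorem 1 (Non-Zero-Locator Bound, [8]).** *Let $\mathcal L$ be a nonzero cyclic code over an extension of $\mathbb F_q$, of length $n_\ell$ coprime to $n$ and distance $d_\ell$. Let $\beta$ have order $n_\ell$. If $c(\alpha^{e+j})a(\beta^j)=0$ for all $c\in\mathcal C$, all $a\in\mathcal L$ and $\mu-1$ consecutive values of $j$, then $d\ge\lceil\mu/d_\ell\rceil$.*

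Any improvement of (1) needs a condition on the divisors of $n$. If $m\mid n$, the word $\sum_{i<m}x^{in/m}$ has weight $m$ and vanishes at $\alpha^j$ unless $m\mid j$. The code it generates attains (1) with $\mu=(E+1)m$. We will therefore need $\mu/n_\mu$ to be large.

Let $N(r)$ be the number of pairs $i,k\ge0$ with $i+k<r$ and $p\nmid\binom{i+k}i$. This counts the nonzero entries in the first $r$ rows of Pascal's triangle modulo $p$. Clearly $N(r)\le r^2$. Lucas' theorem gives (cf. [15])
$$N(r)=\tbinom{r+1}2\quad(r\le p),\qquad N(pa)=\tbinom{p+1}2N(a), \tag{2}$$
$$N(2a+1)=2N(a)+N(a+1)\quad(p=2). \tag{3}$$

**Definition 2 (Admissible Integer).** For $p=2$, every integer $r\ge1$ is *admissible*. For odd $p$, the admissible integers are $r=bp^k$ with $1\le b<p$ and $k\ge0$.

## III. Locators in Two Variables

### A. Fractions and Their Weight

For $z=(j,t)\in\mathbb Z^2$ write $\mathbf x^z=x^jy^t$. In Subsections A–C, "polynomial" means Laurent polynomial in $K[\mathbb Z^2]$, and factors are taken up to units. An irreducible polynomial with collinear exponents has the form $\mathbf x^z-\lambda$, and we call it a *binomial*. The Newton polygon of a product is the sum of the Newton polygons of the factors. We use the following consequence:

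$(*)$ A multiple of $Q\neq0$ whose exponents are among those of $Q$ is a constant multiple of $Q$.

We expand $f\in K(x,y)$ in $K((y))((x))$ and write $\operatorname{supp}f\subseteq\mathbb Z^2$ for its set of exponents. Order and degree always refer to $x$. The *width* $|Q|=\deg Q-\operatorname{ord}Q$ of a nonzero polynomial is additive on products. We call $Q$ a *denominator* of $f$ if $Qf$ is a polynomial.

Fix real numbers $\sigma$ and $\mu>0$. Let $\mathcal R_\sigma$ be the $K$-vector space consisting of $0$ and all $f$ with
$$\deg f\le\sigma<\operatorname{ord}f .$$
The *weight* $\operatorname{wt}f$ is the number of $(j,t)\in\operatorname{supp}f$ with $j<\sigma+\mu$. Multiplying by a monomial only shifts $\sigma$ and the support.

**Lemma 1.** *Let $0\ne f\in\mathcal R_\sigma$ have finite weight.*

*(a) Every denominator $Q$ of $f$ satisfies $(\operatorname{wt}f+1)|Q|\ge\mu$.*

*(b) If $k$ linearly independent elements of $\mathcal R_\sigma$ are supported in $\operatorname{supp}f$ and have a common denominator of width less than $\mu$, then $\operatorname{wt}f\ge k$.*

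*Proof.* (a) For $\sigma\le\tau<\sigma+\mu$, let $f_\tau$ be $f$ without its terms with $j\le\tau$. Then $f_\tau\neq0$, since a nonzero polynomial cannot have degree below its order. Also $\deg f_\tau\le\tau$, and $Qf_\tau$ is a polynomial. Hence $\operatorname{ord}f_\tau\le\tau+|Q|$. Starting from $\sigma$, the $x$-exponents of $f$ thus advance by at most $|Q|$ at each step until they reach $\sigma+\mu$.

(b) By (a), no nonzero linear combination has weight zero. So the $k$ elements remain independent on the $\operatorname{wt}f$ positions counted by the weight. ∎

From now on, **$G$ denotes a squarefree polynomial without binomial factors, and $B$ a nonzero polynomial coprime to $G$.** In the application $B$ will have small width.

Let $\Lambda\subseteq\mathbb Z^2$ be a sublattice of finite index. *Classes* and *lines* are the points and affine lines of the plane $\Lambda/p\Lambda$. For $f\in K(\Lambda)$, a *class part* of $f$ is the sum of its terms in one class. If $f\in\mathcal R_\sigma$ has a denominator $Q^p$ with $Q\in K[\Lambda]$, then $Q^p\in K[p\Lambda]$. Splitting the numerator shows that all class parts lie in $\mathcal R_\sigma$ and have the denominator $Q^p$.

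**Lemma 2 (Choice of the Lattice).** *Let $m<p$ and $0\in\operatorname{supp}f$. Suppose that $G^mB$ is a denominator of $f$ and $B$ is not. Then there is a sublattice $\Lambda\supseteq\operatorname{supp}f$ of finite index such that:*

1. *$\operatorname{supp}f$ is not contained in a line;*
2. *$f$ has a denominator $G_0^mB_0$ with $G_0\mid G$ and $B_0\mid B$, where $B_0$ and all irreducible factors of $G_0$ lie in $K[\Lambda]$;*
3. *$G_0$ is not a unit, and $f$ has a pole along each of its factors.*

*Proof.* Let $Q$ be the reduced denominator of $f$, and let $\Gamma$ be the group generated by $\operatorname{supp}f$. Split $Q=\sum Q_i$ according to the cosets of $\Gamma$. Each $Q_if$ is a part of the polynomial $Qf$, so $Q\mid Q_i$. By $(*)$ there is only one nonzero $Q_i$, and we may take $Q\in K[\Gamma]$.

Since $Q$ has a factor in common with $G$, its exponents are not collinear, and $\Gamma$ has rank two. Let $\Lambda/\Gamma$ be the prime-to-$p$ part of $\mathbb Z^2/\Gamma$. Then $\Gamma+p\Lambda=\Lambda$, which gives 1.

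Let $H$ be an irreducible common factor of $G$ and $Q$. It divides an irreducible factor $\pi$ of $Q$ in $K[\Lambda]$. With $p^k=[\mathbb Z^2:\Lambda]$, all $p^k$-th powers lie in $K[\Lambda]$, and $H^{p^k}$ divides $\pi^{p^k}$ there. So $H^{p^k}$ is a power of $\pi$, and $\pi=H^l$ with $l\mid p^k$, up to units. Since $l\le m<p$, we get $l=1$ and may take $H\in K[\Lambda]$.

Let $G_0$ be the product of these $H$, and let $B_0$ be $Q$ with all their powers removed. This gives 2 and 3. ∎

### B. The Locators

Choose a basis of $\Lambda$, with coordinates $(s,t)$ and basis monomials $X,Y$. The *locator* $\partial_{i,k}$ multiplies the coefficient of $X^sY^t$ by $\binom si\binom tk$. Equivalently, $\partial_{i,k}f$ is the coefficient of $\xi^i\eta^k$ in $f((1+\xi)X,(1+\eta)Y)$.

This substitution sends $Q\in K[\Lambda]$ to $Q+Q^+$, where $Q^+$ vanishes at $\xi=\eta=0$ and its coefficients are supported in $\operatorname{supp}Q$. It sends $Q^{-m}$ to $\sum_{l\ge0}\binom{-m}l(Q^+)^lQ^{-m-l}$. This gives three facts, in which $l=i+k$.

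- **(L1)** $\partial_{i,k}$ preserves $\mathcal R_\sigma\cap K(\Lambda)$ and does not enlarge supports.
- **(L2)** If $f$ has the denominator $G_0^mB_0$, with $G_0,B_0\in K[\Lambda]$, then $\partial_{i,k}f$ has the denominator $G_0^{m+l}B_0^{1+l}$.
- **(L3)** Let $H\in K[\Lambda]$ be irreducible, and put $H_1=\partial_{1,0}H$ and $H_2=\partial_{0,1}H$. If $f=U/H^m$, where $m\ge1$ and $U$ has neither zero nor pole along $H$, then
$$H^{m+l}\,\partial_{i,k}f\equiv\binom{-m}l\binom li\,U H_1^iH_2^k \pmod H .$$

Call $H$ *flat* if its exponents lie in a line. For flat $H$ we choose the basis, and multiply $H$ by a monomial, so that $t\equiv0\pmod p$ on $\operatorname{supp}H$. We then write $f_c$ for the part of $f$ on the line $t\equiv c$.

**Lemma 3.** *Let $f\in K(\Lambda)$ have a pole of order $m\ge1$ along an irreducible $H\in K[\Lambda]$.*

*(a) If $H$ is not flat, the fractions $\partial_{i,k}f$ with $\binom{-m}{i+k}\binom{i+k}i\ne0$ in $K$ are linearly independent.*

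*(b) If $H$ is flat, every $f_c$ has pole order at most $m$ along $H$, with equality for some $c$. For this $c$, both $\partial_{i,0}f$ and $\partial_{i,0}f_c$ have pole order $m+i$ whenever $\binom{-m}i\neq0$ in $K$.*

*Proof.* Suppose that $H$ divides $c_1H_1+c_2H_2$, where $(c_1,c_2)\in K^2$ is nonzero. By $(*)$, the form $c_1s+c_2t$ is constant on $\operatorname{supp}H$. Points of $\mathbb F_p^2$ on a $K$-line lie on an $\mathbb F_p$-line, so $H$ is flat.

(a) Binary forms over $K$ split into linear factors. Hence no nonzero form in $H_1,H_2$ is divisible by $H$. In a linear relation, apply (L3) to the terms with the largest $i+k$ to obtain a contradiction.

(b) The derivation $\partial_{0,1}$ kills $H$, so it does not raise pole orders along $H$. The first claim follows from $f_c=\bigl(1-(\partial_{0,1}-c)^{p-1}\bigr)f$ and $f=\sum_cf_c$. Moreover $H\nmid H_1$. Otherwise all exponents of $H$ would lie in one class, and $H$ would be a $p$-th power up to a unit. Now apply (L3). ∎

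### C. Counting Terms

The next lemma produces the first $p$ rows of Pascal's triangle. Flat factors are handled by removing one line at a time.

**Lemma 4.** *Let $1\le m\le b\le p$. Let $0\neq f\in\mathcal R_\sigma$ have finite weight and the denominator $G^mB$, and suppose that*
$$\mu>2^{b-m}(\operatorname{wt}f+1)|B| .$$
*Then there are $\binom{b-m+2}2$ linearly independent elements of $\mathcal R_\sigma$, supported in $\operatorname{supp}f$, with the common denominator $(GB^{2^{b-m}})^b$. If $b=p$, they can be chosen with disjoint supports, each within one coset of $p\mathbb Z^2$.*

*Proof.* We use downward induction on $m$. For $m=b<p$ take $f$. For $m=b=p$ take a nonzero class part of $f$ with respect to $\mathbb Z^2$.

Let $m<b$. By Lemma 1(a), $B$ is not a denominator of $f$. Shift so that $0\in\operatorname{supp}f$ and apply Lemma 2. Let $H$ be an irreducible factor of $G_0$, along which $f$ has pole order $m'\le m$. For $i\le l\le b-m$, neither $\binom li$ nor $\binom{-m'}l=\pm\binom{m'+l-1}l$ vanishes in $K$.

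*Suppose that $H$ is not flat.* Take the $\partial_{i,k}f$ with $i+k\le b-m$. They are independent by Lemma 3(a), and have the required denominator by (L2). For $i,k<p$ the function $\binom si\binom tk$ is constant on classes, so they lie in the span of the class parts of $f$. Hence $f$ has at least $\binom{b-m+2}2$ nonzero class parts. If $b=p$, we take these instead.

*Suppose that $H$ is flat.* Choose $c$ as in Lemma 3(b), and put $f'=\partial_{0,1}f-cf$. Its support is that of $f$ without the line $t\equiv c$, so $f'\ne0$ by Lemma 2. It has the denominator $G^{m+1}B^2$. Induction, with $B^2$ in place of $B$, gives $\binom{b-m+1}2$ suitable fractions, all of which vanish on that line.

Add the $b-m+1$ fractions $\partial_{i,0}f$ with $0\le i\le b-m$. Their parts on the line are the $\partial_{i,0}f_c$, which are independent because their pole orders differ. If $b=p$, this shows that $f_c$ has at least $b-m+1$ nonzero class parts, and we add these instead. Finally, $\binom{b-m+1}2+(b-m+1)=\binom{b-m+2}2$. ∎

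**Theorem 2 (Weight of a Fraction).** *Let $r$ be admissible and put $\kappa_r=r^22^r$. If $0\ne f\in\mathcal R_\sigma$ has the denominator $GB$ and*
$$\mu>r|G|+\kappa_r|B|,$$
*then $\operatorname{wt}f\ge N(r)$.*

*Proof.* We use induction on $r$. Assume $\operatorname{wt}f<N(r)\le r^2$. Then $\mu>2^r(\operatorname{wt}f+1)|B|$. So $B$ is not a denominator of $f$, and Lemma 4 applies with $m=1$ and $b=\min(r,p)$.

The induction uses $p$-th roots. Let $0\neq g\in\mathcal R_\sigma$ be supported in $z+p\mathbb Z^2$, where $z=(j,t)$, and have a denominator $Q^p$. Since $K$ is perfect, $g=\mathbf x^z\tilde g^{\,p}$, where $\tilde g\in\mathcal R_{(\sigma-j)/p}$ has the denominator $Q$. The weight of $\tilde g$ with respect to $\mu/p$ equals $\operatorname{wt}g$. We call $\tilde g$ the *root* of $g$.

*Case 1: $r\le p$.* Lemma 4 gives $N(r)$ independent fractions with a common denominator of width $r|G|+r2^{r-1}|B|<\mu$. This contradicts Lemma 1(b).

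*Case 2: $r=pa$ with $a\ge2$.* Here $a$ is admissible. Lemma 4 gives $\binom{p+1}2$ nonzero fractions with disjoint supports, whose roots have the denominator $GB^{2^{p-1}}$. Since $\kappa_r/p\ge2^{p-1}\kappa_a$, each root has weight at least $N(a)$ by induction. Then (2) gives $\operatorname{wt}f\ge N(r)$, a contradiction.

*Case 3: $p=2$ and $r=2a+1\ge3$.* Shift and apply Lemma 2. If some irreducible factor of $G_0$ is not flat, Lemma 3(a) gives $N(r)$ independent fractions $\partial_{i,k}f$ with $i+k<r$. They have the denominator $(GB)^r$, which contradicts Lemma 1(b).

So all factors of $G_0$ are flat. Any two classes form a line, so $f$ has three or four nonzero class parts. Their roots have the denominator $G_0B_0$. Since $\kappa_r/2\ge\kappa_{a+1}\ge\kappa_a$, each has weight at least $N(a)$.

Suppose that there are three. For a factor $H$ of $G_0$, consider the line $t\equiv c$ through the empty class, in the coordinates belonging to $H$. Then $f_c$ is a single class part. Its pole order along $H$ is at most one by Lemma 3(b). It is also even, because $f_c$ is a square up to a monomial. So each factor of $G_0$ can be omitted from the denominator of one of the three roots. Hence some root has a denominator $G_1B_0$ with $G_1\mid G_0$ and $|G_1|\le\frac23|G|$. As $\frac23(a+1)\le r/2$, this root has weight at least $N(a+1)$. Now (3) gives a contradiction.

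Suppose that there are four. If $a\ge2$, then $N(a+1)-N(a)\le a+1\le2a-1\le N(a)$, and (3) gives $\operatorname{wt}f\ge4N(a)\ge N(r)$. If $a=1$, fix a factor $H$ of $G_0$. The four class parts have pole order at most two along $H$, while $\partial_{2,0}f$ has pole order three. These five fractions are independent and have the denominator $(GB)^3$. Lemma 1(b) gives $\operatorname{wt}f\ge5=N(3)$. Both conclusions contradict the assumption. ∎

### D. From a Codeword to a Fraction

It remains to supply the second variable.

**Lemma 5 (Lifting).** *Let $\mathcal C$ have a $\mu$-window with at most $E$ holes, and let $d\le\mu/2$. Let $T\ge7$ be an integer with $T^{E+2}\le\mu/n_\mu$. Then there is a nonzero $f\in\mathcal R_0$ with $\operatorname{wt}f\le E$ and a denominator $GB$ such that*
$$|G|\le d+3\mu/T,\qquad |B|\le7\mu/T .$$

*Proof.* Let $c(x)=\sum_{i\in\mathcal Y}c_ix^i$ be a codeword of weight $|\mathcal Y|=d$, and put
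$$f_0=\sum_{j\ge1}c(\alpha^{e+j})x^j=\sum_{i\in\mathcal Y}c_i\alpha^{ie}\frac{\alpha^ix}{1-\alpha^ix}.$$
This is a nonzero fraction of degree at most $0$ with the denominator $Q_0=\prod_{i\in\mathcal Y}(1-\alpha^ix)$. Let $F_0$ be its part of degree less than $\mu$. It has at most $E$ terms.

*Step 1: lifting the window.* Let $\|\cdot\|$ denote the distance to the nearest integer. Apply Dirichlet's simultaneous approximation theorem to the numbers $Tj/\mu$, where $j$ runs over the exponents of $F_0$. This gives a multiple $h$ of $T$ with $T\le h\le T^{E+1}$ and $\|hj/\mu\|\le1/T$ for all these $j$. Note that $hn_\mu\le\mu/T$.

Put $\psi(j,t)=t-hj/\mu$. If $\|hj/\mu\|<1/2$, there is a unique $t$ with $|\psi(j,t)|<1/2$, and we *lift* $x^j$ to $x^jy^t$. Let $F$ be the lift of $F_0$.

*Step 2: lifting a denominator.* Call $j\in[0,\mu)$ *forbidden* if $\|hj/\mu\|\ge1/2-1/T$. The forbidden integers lie in $h$ intervals of length $2\mu/(hT)$. Their number $\Delta$ is therefore at most $2\mu/T+h\le3\mu/T$, and $d+\Delta<\mu$.

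The multiples of $Q_0$ in $K[x]$ of degree at most $d+\Delta$ form a space of dimension $\Delta+1$. So some nonzero multiple $Q_1$ has no forbidden exponent. Let $Q$ be its lift. Then $|Q|\le d+3\mu/T$.

All exponents of $QF$ satisfy $|\psi|<1/2$. Hence setting $y=1$ merges no terms, and $QF$ has the same $x$-exponents as $Q_1F_0$. Now
$$Q_1F_0=Q_1f_0-Q_1(f_0-F_0).$$
The first term is a nonzero polynomial of degree at most $\deg Q_1<\mu$. The second has order at least $\operatorname{ord}Q_1+\mu$. Therefore $QF=P+R$ with $P\ne0$, $\deg P\le\deg Q$ and $\operatorname{ord}R\ge\operatorname{ord}Q+\mu$. The fraction $f=P/Q=F-R/Q$ is nonzero, lies in $\mathcal R_0$, and has weight at most $E$.

*Step 3: the factors of $Q$.* Write $Q=GB_1B_2$. Here $G$ collects the simple irreducible factors that are not binomials, $B_2$ the simple binomial factors whose width divides $n$, and $B_1$ the rest.

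The polynomial $Q(x,1)=Q_1$ vanishes at $d$ distinct $n$-th roots of unity. A factor $H$ accounts for at most $|H|$ of them, whatever its multiplicity. A binomial of positive width $\omega\nmid n$ accounts for at most $\gcd(\omega,n)\le\omega/2$. Thus $d\le|Q|-|B_1|/2$, and $|B_1|\le6\mu/T$.

A factor $x^\omega y^t-\lambda$ of $B_2$ has $1\le\omega\le n_\mu$, so $h\omega/\mu\le1/T$. The values of $\psi$ on its two exponents therefore differ by $|t-h\omega/\mu|\ge h\omega/\mu$. The spread $\max\psi-\min\psi$ over the exponents is additive on products, and is less than one for $Q$. Hence $|B_2|<\mu/h\le\mu/T$. Take $B=B_1B_2$. ∎

**Theorem 3 (Minimum Distance).** *Let $\mathcal C$ have a $\mu$-window with at most $E$ holes, and let $r$ be admissible with $E<N(r)$. For every positive integer $T$ with $T^{E+2}\le\mu/n_\mu$,*
$$d\ \ge\ \frac\mu r\left(1-\frac{r^22^{r+3}}T\right). \tag{4}$$
*In particular, $d\ge(1-o(1))\mu/r$ for fixed $r$ as $\mu/n_\mu\to\infty$.*

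*Proof.* For $r=1$ there are no holes and the BCH bound applies. For $r\ge2$ we may assume $d\le\mu/2$ and $T>8\kappa_r$, since otherwise (4) is trivial. The fraction of Lemma 5 has weight less than $N(r)$. By Theorem 2,
$$\mu\le r|G|+\kappa_r|B|\le rd+(3r+7\kappa_r)\mu/T\le rd+8\kappa_r\mu/T .\qquad∎$$

**Example 1.** Take a binary code of prime length $n>\mu$ with $26$ holes, placed anywhere. Since $N(8)=27$, we get $d\ge(1-o(1))\mu/8$ as $\mu\to\infty$, whereas (1) gives $\mu/27$. Table I lists the first values.

**Table I.** The largest number of holes for which $d\ge(1-o(1))\mu/r$ is guaranteed as $\mu/n_\mu\to\infty$.

| $r$ | 1 | 2 | 3 | 4 | 5 | 6 | 7 | 8 |
|---|---|---|---|---|---|---|---|---|
| Bound (1) | 0 | 1 | 2 | 3 | 4 | 5 | 6 | 7 |
| Theorem 3, $p=2$ | 0 | 2 | 4 | 8 | 10 | 14 | 18 | 26 |
| Theorem 3, $p\ge11$ | 0 | 2 | 5 | 9 | 14 | 20 | 27 | 35 |

## IV. Attaining the Bound and Beating Earlier Bounds

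### A. Affine Lines as Extremal Codewords

The extremal words are indicator functions of affine lines over a subfield. The computation of their power sums is classical, see e.g. [16]. We only have to find a line that lies in a group of roots of unity whose order has no small divisor.

**Theorem 4 (Tightness).** *Let $r\ge1$, let $w\ge2$ be a power of $p$, and put $\mu=r(w-1)$. There is a $q$-ary cyclic code with $d\le w$, whose length has no prime factor at most $\mu$, and whose window $\{1,\dots,\mu-1\}$ has at most $N(r-1)$ holes.*

*Proof.* Every invertible residue class modulo a fixed polynomial over $\mathbb F_w$ contains monic irreducible polynomials of all sufficiently large degrees [17, Theorem 4.8]. So there are a prime $u>\mu$ and a monic irreducible $\pi\in\mathbb F_w[Z]$ of degree $u$ with $\pi\equiv1\pmod{Z^w-Z}$. Let $\theta$ be a root of $\pi$, and put $n=(w^u-1)/(w-1)$. Every prime factor of $n$ equals $u$ or is $1$ modulo $u$, and so exceeds $\mu$.

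For $\lambda\in\mathbb F_w$, the norm of $\lambda-\theta$ is $(\lambda-\theta)^n=\pi(\lambda)=1$. Hence $\lambda-\theta=\alpha^{i_\lambda}$ with distinct $i_\lambda\in[0,n)$. Let $\mathcal C$ be generated by the word $c(x)=\sum_\lambda x^{i_\lambda}$ of weight $w$. Its defining set is $\{j:c(\alpha^j)=0\}$.

With $\tau=\theta^w-\theta$ we have
$$Q(x)=\prod_\lambda\bigl(1-(\lambda-\theta)x\bigr)=1-x^{w-1}+\tau x^w .$$
Therefore
$$\sum_{j\ge1}c(\alpha^j)x^j=-\frac{xQ'(x)}{Q(x)}=-\frac{x^{w-1}}{Q(x)}=-\sum_{i\ge0}x^{(i+1)(w-1)}(1-\tau x)^i .$$
Only the summands with $i<r-1$ contribute exponents below $\mu$. Together they have $N(r-1)$ terms. ∎

Let $\rho_q(E)$ be the infimum of all $\rho>0$ for which there is an $M$ with the following property: $d\ge\mu/\rho$ for every $q$-ary cyclic code that has a $\mu$-window with at most $E$ holes and $\mu/n_\mu\ge M$.

**Corollary 1 (The Cost of $E$ Holes).** *Let $r$ be the least integer with $N(r)>E$. Then $r\le\rho_q(E)<2r$. If $r$ is admissible, and so for every $E$ when $q$ is even,*
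$$\rho_q(E)=r .$$
*For fixed $p$ and $E\ge1$ we have $\rho_q(E)=\Theta(E^{1/\gamma})$, where $\gamma=\log_p\binom{p+1}2$.*

*Proof.* Since $N(r-1)\le E$, Theorem 4 with $w\to\infty$ gives $\rho_q(E)\ge r$. For the upper bounds, apply Theorem 3 with the least admissible integer that is at least $r$. This integer is below $2r$. The order of growth follows from $N(p^k)=p^{k\gamma}$. ∎

The exponent $1/\gamma$ is $0.6309\ldots$ for $p=2$ and $0.6131\ldots$ for $p=3$. It tends to $1/2$ as $p$ grows.

### B. Comparison with Non-Zero-Locator Codes

No choice of locator code inside the window can replace Theorem 3.

**Proposition 1.** *Let $\nu\ge1$, $L\ge2^\nu$ and $\mu=2^\nu L$. For $1\le i<2^\nu$, let $o(i)$ be the largest power of two dividing $i$. Suppose that the holes of $\{1,\dots,\mu-1\}$ are the $E=\nu2^{\nu-1}$ integers $iL+l$ with $0\le l<o(i)$. Then every application of Theorem 1 to a run inside this window gives at most $2L+2=O(\mu\log(2E)/E)$.*

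*Proof.* Let the run have length $\mu'-1$, and let $2^k$ be the least power of two with $2^k\ge d_\ell$. Suppose that $\mu'\ge2^k(L+1)$. Then the run contains $iL,\dots,iL+2^k-1$ for some multiple $i$ of $2^k$, and all these are holes. A locator word of weight $d_\ell$ would vanish at $d_\ell$ consecutive powers of $\beta$, against the BCH bound. Hence $\mu'<2d_\ell(L+1)$. ∎

Such codes exist for prime $n>\mu$ and $q\equiv1\pmod n$. For fixed $p$, and $L$ large in terms of $\nu$, Theorem 3 gives them $d=\Omega(\mu/E^{1/\gamma})$.

### C. Comparison with Field-Independent Bounds

Over fields that contain the $n$-th roots of unity, the bounds of [1]–[7] depend only on $n$ and $D_{\mathcal C}$. Call any bound with this property *field-independent*.

**Proposition 2.** *For every odd $p$ there are cyclic codes of characteristic $p$, over fields containing the $n$-th roots of unity, for which (4) exceeds every field-independent bound by an arbitrarily large factor.*

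*Proof.* Apply Theorem 4 with $q=2$, $r=2^\nu+1$ and $w$ large in terms of $p$ and $\nu$. We obtain a length $n$ with $p\nmid n$ and a defining set whose window has at most $3^\nu$ holes. The binary codeword shows that every field-independent bound is at most $w\le\mu/2^\nu$.

Now take the same length and defining set over a field of characteristic $p$ containing the $n$-th roots of unity. There (4) gives $d=\Omega(\mu/3^{\nu/\gamma})$. For odd $p$ we have $\gamma>\log_23$, so the ratio is unbounded as $\nu$ grows. ∎

### D. Many Holes

Theorem 3 also shows that, for prime lengths, (1) does not have the right order when the holes are numerous but sparse.

**Corollary 2.** *Fix $p$. Consider codes of prime length $n>\mu$ that have a $\mu$-window with at most $E$ holes. If $E\to\infty$ and $\mu/E\to\infty$, then $dE/\mu\to\infty$.*

*Proof.* Fix an admissible $r$ and put $k=\lceil(E+1)/N(r)\rceil$. The window contains $k$ disjoint $\lfloor\mu/k\rfloor$-windows, and one of them has fewer than $N(r)$ holes. Theorem 3 gives $d\ge(1-o(1))\mu N(r)/(rE)$. The quotient $N(r)/r$ is unbounded on the admissible integers. ∎

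## V. Conclusion and Outlook

For long windows and lengths without a divisor close to the window length, the cost of a fixed number of arbitrary holes is governed by Pascal's triangle modulo $p$. We determined it exactly in characteristic two. In odd characteristic we determined it exactly for $E<\binom{p+1}2$ and for infinitely many further $E$, and within a factor of two in general.

We expect $\rho_q(E)=\min\{r:N(r)>E\}$ in all cases, but have not proved this. The bound (4) is also asymptotic in nature: it needs $\mu$ to be more than exponential in $E$, and does not improve tables of short codes. It remains open whether windows of length polynomial in $E$ suffice, and whether one can decode efficiently up to half the bound.
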